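# The Rank Pricing Problem: a factorial lower bound for exact linear formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A company that prices its products from customer rankings usually relies on a mixed-integer model, and it is natural to ask how strong such a model can be made. We study this question for the Rank Pricing Problem with $n$ products, and for exact formulations whose constraints do not depend on the number of customers of each type. We first show that valid inequalities of Calvete, Domínguez, Galé, Labbé and Marín lead to an exact linear formulation once the order of the prices is fixed. Hence $n!$ times a polynomial number of inequalities always suffice. Our main result is that this is essentially optimal. For every $\varepsilon>0$ and all large $n$, an explicit instance with polynomially many customers, each interested in at most two products, requires $(n!)^{1-\varepsilon}$ inequalities, whatever additional variables are used. Consequently, $(1+o(1))\,n\log_2 n$ binary variables are sufficient, and in the worst case necessary, for a mixed-binary formulation of polynomial size. No complexity assumption is used.

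**Keywords:** Rank Pricing Problem, Extended Formulations, Price Ladder, Nonnegative Rank

## 1 Introduction

When customers can substitute one product for another, prices cannot be chosen one at a time. A discount attracts new buyers, but it also draws others away from more profitable purchases. The Rank Pricing Problem (RPP) is a basic model of this effect. Each customer has a budget and a ranked list of products, and buys the first affordable product on the list. Supply is unlimited, and the company looks for the prices of largest revenue.

The model goes back to Rusmevichientong et al. [15], who proved strong NP-hardness. They also observed that the revenue becomes supermodular under a *price ladder*, that is, a prescribed order of the prices. Hardness of approximation for related models is studied by Briest and Krysta [2]. Calvete et al. [3] gave two mixed-integer linear formulations of the RPP, characterized the clique facets of a set packing subproblem, and derived valid inequalities for the revenue variables. On many of their test instances, these inequalities close almost all of the gap at the root node. One may therefore hope that further inequalities, or better variables, would yield an exact linear formulation of moderate size, for example of size $2^{O(n)}$ times a polynomial for $n$ products.

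Questions of this kind belong to the theory of extended formulations initiated by Yannakakis [16]. Exponential lower bounds were obtained by Fiorini et al. [6] and Rothvoss [14], and Cevallos et al. [4] transferred such bounds to the number of integer variables. Closest to our method are the works of Chan et al. [5] and Kothari et al. [11], which derive lower bounds for all linear programs from lower bounds for local reasoning. We are not aware of an earlier lower bound on the size of arbitrary linear formulations of the RPP.

In this paper, we determine the worst-case size of an exact linear formulation, up to lower order terms in the exponent. We consider formulations whose constraints may depend on the lists and budgets, while the number of customers of each type enters only the objective. The models of [3] are of this kind. We prove that a subfamily of the inequalities of [3], together with the constraints implied by a ladder, is exact for that ladder. This gives a formulation of size $n!$ times a polynomial. We then prove that no formulation is substantially smaller: $(n!)^{1-\varepsilon}$ inequalities are needed already with lists of length two and $n^{O_\varepsilon(1)}$ customers. The same results determine the asymptotic number of binary variables that a compact mixed-binary model needs, including its leading constant.

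The lower bound has two ingredients. The first is a face of the revenue polytope in which a small fraction of the products record, in their prices, how the remaining products are ordered. The second is a bound on nonnegative rank with a nearly optimal exponent. The general theorem of [11] loses a constant factor in the exponent, so we prove the bound we need directly.

Section 2 introduces the revenue polytope, and Section 3 gives the upper bounds. Section 4 contains the bound on nonnegative rank. In Section 5 we construct the face, in Section 6 we derive the lower bounds, and Section 7 concludes.

## 2 The revenue polytope

We follow the notation of [3]. Let $I$ be the set of products, $n=|I|$, and let $K$ be the set of customers. The distinct budgets form the set $B=\{b^1<\dots<b^M\}$ of positive numbers, and $b^0=0$. Customer $k$ has budget $b^{\sigma(k)}$ and a strictly ranked list $S^k\subseteq I$. The set of products that $k$ prefers to $i\in S^k$ is $B(k,i)$.

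Given prices $p$, let $R^k(p)$ be the price of the first product in $S^k$ costing at most $b^{\sigma(k)}$, or $0$ if there is none. Put $R(p)=(R^k(p))_{k\in K}$. We write $[m]=\{1,\dots,m\}$, and $\mathbf 1[\cdot]$ denotes an indicator.

**Definition 2.1.** The *revenue polytope* of an instance is
$$Z=\operatorname{conv}\{z\in\mathbb R^K:\ 0\le z\le R(p)\text{ for some }p\in B^I\}.$$

Maximizing $\sum_k w_kz^k$ over $Z$ solves the RPP in which customer $k$ stands for $w_k\ge0$ identical customers.

**Remark 2.2.** Allowing arbitrary prices in $[0,\infty]$ does not change $Z$. Indeed, round every price not exceeding $b^M$ up to the nearest budget, which changes no purchase. Then lower all larger prices to $b^M$. A customer whose purchase changes now pays $b^M$, so no coordinate of $R(p)$ has decreased. In particular, deleting customers amounts to projecting $Z$ onto the remaining coordinates.

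**Definition 2.3.** A *linear formulation* of a polytope $P$ is a system of linear equations and inequalities, possibly with additional variables, whose solution set projects onto $P$. Its *size* is the number of inequalities, and $\operatorname{xc}(P)$ denotes the least size. In a *mixed-binary formulation*, some variables are required to be binary, and $P$ is the convex hull of the projected solutions.

Models (SLL₁) and (SLL₂) of [3] are mixed-binary formulations of $Z$, with $z^k=\sum_i z_i^k$ in the latter. They have $nM+\sum_k|S^k|$ binary variables.

The *nonnegative rank* $\operatorname{rk}_+$ of a matrix is the least number of nonnegative rank-one matrices that add up to it. We use three standard facts.

- **(F1)** If $P'$ is a face or an affine image of $P$, then $\operatorname{xc}(P')\le\operatorname{xc}(P)$.
- **(F2)** (Balas [1].) For nonempty polytopes $P_1,\dots,P_s$, we have $\operatorname{xc}(\operatorname{conv}\bigcup_hP_h)\le\sum_h(\operatorname{xc}(P_h)+1)$.
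- **(F3)** (Yannakakis [16].) Given finitely many points $z_a\in P$ and affine functions $\ell_y$ that are nonnegative on $P$, the matrix $(\ell_y(z_a))_{a,y}$ has nonnegative rank at most $\operatorname{xc}(P)+1$.

## 3 Formulations based on price ladders

Let $\prec$ be a total order on $I$. A price vector is *compatible* with $\prec$ if $p_i\le p_j$ whenever $i\prec j$. Define $Z_\prec$ as in Definition 2.1, using only compatible vectors.

As in [3], $v_i^\ell$ indicates that product $i$ has price $b^\ell$, $x_i^k$ indicates that $k$ buys $i$, and $z_i^k$ is the revenue from this purchase. We abbreviate $F_i^\ell=\sum_{t\le\ell}v_i^t$, with $F_i^0=0$. Consider the following system in nonnegative continuous variables, where $k\in K$ and, in (1c)–(1f), $i\in S^k$:

$$
\begin{aligned}
&F_i^M=1 && \forall i\in I, &&\text{(1a)}\\
&F_j^\ell\le F_i^\ell && \forall i\prec j,\ \ell\in[M], &&\text{(1b)}\\
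&x_i^k\le F_i^{\sigma(k)}, && &&\text{(1c)}\\
&x_i^k\le F_i^{\sigma(k)}-F_j^{\sigma(k)} && \forall j\in B(k,i):\ i\prec j, &&\text{(1d)}\\
&x_i^k\le 0 && \forall j\in B(k,i):\ j\prec i, &&\text{(1e)}\\
&z_i^k\le b^rx_i^k+\sum_{\ell=r+1}^{\sigma(k)}(b^\ell-b^r)v_i^\ell && \forall r\in\{0,\dots,\sigma(k)\}, &&\text{(1f)}\\
&z^k=\sum_{i\in S^k}z_i^k. && &&\text{(1g)}
\end{aligned}
$$

Constraints (1f) are the inequalities of [3, Proposition 7.3] with $Q_i^k=\emptyset$. The next result is a polyhedral counterpart of the supermodularity observed in [15]. Its proof uses the usual threshold rounding for supermodular functions [12].

**Proposition 3.1.** *System (1) is a linear formulation of $Z_\prec$.*

*Proof.* Take a compatible $p\in B^I$, with its vector $v$ and its purchases $x$. If $k$ buys $i$, then every $j\in B(k,i)$ is unaffordable, so $p_j>p_i$ and $i\prec j$. Hence (1a)–(1e) hold. The right hand side of (1f) is nonnegative, and it equals $\max\{b^r,p_i\}$ when $x_i^k=1$. The projection of (1) therefore contains $Z_\prec$.

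Conversely, take a solution of (1). Draw $\theta$ uniformly from $(0,1]$, and set $p_i=b^\ell$ for the least $\ell$ with $F_i^\ell\ge\theta$. These prices are compatible by (1b). Customer $k$ can afford $i$ exactly when $\theta\le F_i^{\sigma(k)}$. We claim that the expected payment of $k$ for $i$ is at least $z_i^k$.

If some $j\in B(k,i)$ precedes $i$, then (1e) and (1f) with $r=\sigma(k)$ give $z_i^k=0$. Otherwise, let $\theta_0=\max_{j\in B(k,i)}F_j^{\sigma(k)}$, with $\theta_0=0$ if $B(k,i)=\emptyset$. Then $k$ buys $i$ exactly when $\theta_0<\theta\le F_i^{\sigma(k)}$, and $0\le x_i^k\le F_i^{\sigma(k)}-\theta_0$.

Let $r\in\{0,\dots,\sigma(k)\}$ be the least index with $F_i^r\ge\theta_0$. We have $p_i\le b^r$ for $\theta\le\theta_0$, and $p_i\ge b^r$ for $\theta>\theta_0$. Thus the expected payment is
$$b^r\big(F_i^{\sigma(k)}-\theta_0\big)+\sum_{\ell=r+1}^{\sigma(k)}(b^\ell-b^r)v_i^\ell\ \ge\ z_i^k .$$
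This proves the claim. It follows that $0\le z\le\mathbb E\,R(p)$, and so $z\in Z_\prec$. $\square$

**Corollary 3.2.** *Every instance satisfies $\operatorname{xc}(Z)\le n!\,(n+|K|)^{O(1)}$. Moreover, $Z$ has a mixed-binary formulation of size $(n+|K|)^{O(1)}$ with $n\lceil\log_2n\rceil$ binary variables.*

*Proof.* Since $Z=\operatorname{conv}\bigcup_\prec Z_\prec$ and $M\le|K|$, the first statement follows from (F2).

For the second, introduce a doubly stochastic matrix $(\pi_{it})_{i\in I,\,t\in[n]}$. For each $i$ and each of the $\lceil\log_2n\rceil$ bit positions, introduce a binary variable equal to the sum of $\pi_{it}$ over those $t$ for which $t-1$ has that bit set. All positions in the support of a row then have the same bits, so $\pi$ is a permutation matrix.

For $i\ne j$, add continuous variables $o_{ij}\ge0$ with $o_{ij}+o_{ji}=1$ and $o_{ij}\ge\pi_{is}+\pi_{jt}-1$ for all $s<t$. Then $o_{ij}$ indicates that $i$ precedes $j$. Finally, impose (1) without the conditions on $\prec$, adding $o_{ji}$ to the right hand sides of (1b) and (1d), and $o_{ij}$ to that of (1e). For each permutation, the result is equivalent to system (1) for the corresponding ladder. $\square$

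## 4 A matrix of large nonnegative rank

This section does not involve prices. We compose a parity function on an expander with table look-ups. Parity functions were used for extended formulations by Göös et al. [7], and the signed measure below is in the spirit of Grigoriev [10]. The proof of Lemma 4.3 adapts the density argument of Göös et al. [8, 9] and the Fourier truncation of Kothari et al. [11].

### 4.1 A parity function

Fix $0<\delta<1/6$ and put $d=\lceil72/\delta\rceil$. Throughout the section, $m$ is sufficiently large in terms of $\delta$.

By Marcus et al. [13], for every $m$ there is a $d$-regular bipartite multigraph $H$, with $m$ nodes on each side, whose biadjacency matrix has second singular value at most $2\sqrt{d-1}$. In particular, $H$ is connected. We call its sides $[m]$ and $U$.

**Lemma 4.1.** *If $J\subseteq[m]$ and $|J|\ge\delta m$, then some component of the subgraph induced by $J\cup U$ contains more than $m/2$ nodes of $U$.*

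*Proof.* Otherwise, some union of components contains between $m/3$ and $2m/3$ nodes of $U$. This union or its complement gives a set $J'\subseteq J$ with $|J'|\ge\delta m/2$, all of whose edges end in a set of at most $2m/3$ nodes. The expander mixing lemma yields
$$d|J'|<\tfrac23\,d|J'|+2\sqrt{d\,|J'|\,m}.$$
Thus $|J'|<36m/d\le\delta m/2$, a contradiction. $\square$

Let $\Gamma\subseteq\mathbb F_2^d$ be the group of vectors of even weight. An element $\zeta\in\Gamma^m$ labels the edges of $H$ with bits: the $d$ edges at $t\in[m]$ receive the entries of $\zeta_t$.

For $u\in U$, let $\chi_u(\zeta)$ be $-1$ raised to the sum of the bits at $u$, except that we reverse the sign for one fixed node of $U$. Write $\chi_T=\prod_{u\in T}\chi_u$. The sum of all bits is even, so $\chi_U=-1$, and at least one $\chi_u$ equals $-1$. Define
$$f=\sum_{u\in U}\frac{1-\chi_u}{2}-1,\qquad D=\sum_{T\subseteq U:\ |T|<m/2}\chi_T. \tag{2}$$
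Then $0\le f\le m$ and $|D|\le2^{m-1}$. Expectations are uniform unless otherwise stated.

**Lemma 4.2.** *We have $\mathbb E[Df]=-1$. Moreover, $\mathbb E[Dh]\ge0$ for every nonnegative function $h$ on $\Gamma^m$ that depends on at most $(1-\delta)m$ coordinates.*

*Proof.* Averaging $\chi_T$ over $\zeta_t$ gives zero unless all or none of the edges at $t$ end in $T$. In that case, $\chi_T$ does not depend on $\zeta_t$. As $H$ is connected, $\mathbb E\chi_T=0$ for $T\notin\{\emptyset,U\}$. Hence $\mathbb ED=1$ and $\mathbb E[D\chi_u]=1$ for every $u$, which gives $\mathbb E[Df]=-1$.

Now suppose that $h$ does not depend on the coordinates in $J$, where $|J|\ge\delta m$. The components of the subgraph induced by $J\cup U$ partition $U$ into sets $T_0,\dots,T_s$, with $|T_0|>m/2$ by Lemma 4.1. When we average $D$ over the coordinates in $J$, the surviving sets $T$ are exactly the unions of some of $T_1,\dots,T_s$. The average is therefore $\prod_{j=1}^s(1+\chi_{T_j})\ge0$. $\square$

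### 4.2 The bound on the rank

Let $\Sigma$ be a set of $q$ symbols, where
$$m^{8/\delta}\le q\le2^m. \tag{3}$$
Let $Y$ be the set of all tuples $y=(y_1,\dots,y_m)$ of maps $y_t:\Sigma\to\Gamma$. For $a\in\Sigma^m$, write $y(a)=(y_1(a_1),\dots,y_m(a_m))$. For fixed $a$ and uniform $y$, the point $y(a)$ is uniform in $\Gamma^m$.

Put $W=D+1/(2m)$, so that $|W|\le2^m$ and $\mathbb E[Wf]\le-1/2$.

**Lemma 4.3.** *For every $Y'\subseteq Y$, fewer than $q^{3\delta m}$ points $a\in\Sigma^m$ satisfy*
$$\mathbb E_{y\in Y}\big[\mathbf 1[y\in Y']\,W(y(a))\big]<-(2^d/q)^m. \tag{4}$$

*Proof.* Suppose that the set $A$ of these points has at least $q^{3\delta m}$ elements. Choose an inclusion-maximal $P\subseteq[m]$ for which there is $\bar a\in\Sigma^P$ such that
$$A'=\{a\in A:a_P=\bar a\}\quad\text{satisfies}\quad |A'|\ge m^{-8|P|}|A|.$$
The empty set qualifies, so $P$ exists. By maximality,
$$\Pr_{a\in A'}(a_S=a')\le m^{-8|S|}\qquad\forall S\subseteq[m]\setminus P,\ a'\in\Sigma^S. \tag{5}$$
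By (3), $q^{m-|P|}\ge|A'|\ge q^{2\delta m}$. Hence $|P|\le(1-2\delta)m$.

Partition $Y'$ into classes according to the value of $(y_t(\bar a_t))_{t\in P}$. Call a class *large* if it has at least $q^{-m}|Y|$ elements. We claim that every large class $Y''$ satisfies
$$\mathbb E_{a\in A',\,y\in Y''}\,W(y(a))\ge0. \tag{6}$$

For independent $a\in A'$ and $y\in Y''$, the coordinates of $y(a)$ in $P$ are constant. The density of $y(a)$ with respect to the uniform distribution is thus a product $\rho G$, where $\rho\ge0$ has mean one and depends only on the coordinates in $P$, and
$$G=1+\sum_\psi\widehat G_\psi\,\psi,\qquad\widehat G_\psi=\mathbb E_{a\in A',\,y\in Y''}\,\psi(y(a)).$$
Here $\psi$ ranges over the nontrivial characters of $\Gamma^{[m]\setminus P}$. Each has the form $\psi(\zeta)=\prod_{t\in S}\psi_t(\zeta_t)$, with nontrivial characters $\psi_t:\Gamma\to\{\pm1\}$. We call $j=|S|$ its degree.

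First, we bound $\widehat G_\psi$. Let $s=2m^2$, and let $a^1,\dots,a^s$ be independent uniform elements of $A'$. Expanding the power shows that
$$\mathbb E_{y\in Y}\big(\mathbb E_{a\in A'}\psi(y(a))\big)^s$$
is the probability that, for every $t\in S$, each symbol occurs an even number of times among $a_t^1,\dots,a_t^s$. In that event, for each $t\in S$ there is a perfect matching of $[s]$ that pairs equal symbols. There are at most $s^{js/2}$ choices of these matchings.

For a fixed choice, reveal $a^1,\dots,a^s$ in order. A total of $js/2$ entries are prescribed by earlier vectors, so (5) bounds the probability by $m^{-8js/2}$. Since $s$ is even and $Y''$ is large, Jensen's inequality gives
$$|\widehat G_\psi|^s\le q^m\,(s/m^8)^{js/2}.$$
Using $q\le 2^m$, we obtain $|\widehat G_\psi|\le(2/m^3)^j$. There are at most $(2^{d-1}m)^j$ characters of degree $j$. For $m\ge2^d$, it follows that
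$$\sum_{\deg\psi=j}|\widehat G_\psi|\le m^{-j}. \tag{7}$$

Next, write $G=G_0+G_1$, where $G_1$ collects the terms of degree greater than $\delta m$. With sums over $1\le\deg\psi\le\delta m$, we have
$$G_0=\Big(1-\sum_\psi|\widehat G_\psi|\Big)+\sum_\psi\big(|\widehat G_\psi|+\widehat G_\psi\psi\big).$$
By (7), $\rho G_0$ is a sum of nonnegative functions, each depending on at most $|P|+\delta m\le(1-\delta)m$ coordinates. Lemma 4.2 gives $\mathbb E[D\rho G_0]\ge0$. Also by (7), $|G_1|\le2m^{-\delta m}$. Therefore
$$\mathbb E[W\rho G]\ge\frac1{2m}-2^m m^{-\delta m}\ge0$$
for large $m$, which proves (6).

Finally, average the left hand side of (4) over $a\in A'$. Large classes contribute a nonnegative amount. There are at most $2^{(d-1)m}$ other classes, and each contributes at least $-2^mq^{-m}$. The average is thus at least $-(2^d/q)^m$, which contradicts $A'\subseteq A$. $\square$

**Proposition 4.4.** *Assume (3). For every $X\subseteq\Sigma^m$,*
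$$\operatorname{rk}_+\big(f(y(a))\big)_{a\in X,\,y\in Y}\ \ge\ |X|\,q^{-4\delta m}.$$

*Proof.* Put $\Theta=2^mq^{3\delta m}+2^{dm}$. By Lemma 4.3,
$$\sum_{a\in X}\mathbb E_y\big[\mu(a)\nu(y)W(y(a))\big]\ge-\Theta$$
for all $0/1$-valued functions $\mu$ and $\nu$. By bilinearity, the same holds for functions with values in $[0,1]$.

Suppose that the matrix is a sum of $r$ nonnegative rank-one matrices. Each has entries at most $m$, so it can be written as $m\,\mu(a)\nu(y)$ with $\mu,\nu$ taking values in $[0,1]$. Consequently,
$$-\frac{|X|}2\ \ge\ \sum_{a\in X}\mathbb E_y\big[f(y(a))W(y(a))\big]\ \ge\ -rm\Theta .$$
Since $q^{\delta m}\ge m^{8m}$, we have $2m\Theta\le q^{4\delta m}$ for large $m$, and the result follows. $\square$

## 5 Polyhedral analysis of an instance with lists of length two

We now find the matrix of Proposition 4.4 in a revenue polytope. Keep $\delta$ and $d$ as above. For large $n$, set
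$$g=\Big\lceil\frac{4^d+1}{\delta}\Big\rceil,\qquad m=\Big\lfloor\frac n{g+4^d+1}\Big\rfloor,\qquad N=gm,\qquad Q=N^{2g+2},\qquad L=2Q^{2d}.$$

The products are divided into a set $I_0$ of $N$ *main* products and a set $I_1$ of $n-N\ge(4^d+1)m$ *auxiliary* products. The set of budgets is $B=[m]\cup B_1$, where $B_1=\{1/L,\dots,(L-1)/L\}$. The customers are:

- one with list $(i)$ and budget $b$, for each $i\in I$ and $b\in B$;
- one with list $(i,j)$ and budget $t$, for each $i\in I_0$, $j\in I\setminus\{i\}$ and $t\in[m-1]$.

In this section, $Z$ is the revenue polytope of this instance. A customer of the first kind pays $p_i\mathbf 1[p_i\le b]$. One of the second kind pays $p_i\mathbf 1[p_i\le t]+\varphi_t(i,j)$, where
$$\varphi_t(i,j)=p_j\,\mathbf 1[p_j\le t<p_i].$$

**Lemma 5.1.** *Up to an additive constant, every function $h(p_i)$ of one price $p_i\in B$ is a combination, with positive coefficients, of the payments of the customers with list $(i)$.*

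*Proof.* Give the customer with budget $b^\ell$ the coefficient
$$\frac{h(b^\ell)+c}{b^\ell}-\frac{h(b^{\ell+1})+c}{b^{\ell+1}},$$
omitting the second fraction when $\ell=M$. All coefficients are positive for large $c$, and the combination telescopes to $h(p_i)+c$. $\square$

For positive $s$ and $t$, let $\kappa(s,t)=\min\{s,t\}/\max\{s,t\}$. Put $\omega_t=t^{-2}-(t+1)^{-2}$ for $t\in[m-1]$, and $\omega_m=m^{-2}$.

**Lemma 5.2.** *If $i\ne j$ and $p_i,p_j\in[m]$, then*
$$1-\kappa(p_i,p_j)=\sum_{t=1}^{m-1}\frac{\varphi_t(i,j)+\varphi_t(j,i)}{t(t+1)}. \tag{8}$$
*Furthermore, for every $\nu\in\mathbb R^m$,*
$$\sum_{s,t\in[m]}\kappa(s,t)\nu_s\nu_t=\sum_{t=1}^m\omega_t\Big(\sum_{s\le t}s\nu_s\Big)^2, \tag{9}$$
*and this quantity is positive unless $\nu=0$.*

*Proof.* If $p_j\le p_i$, the right hand side of (8) telescopes to $p_j(1/p_j-1/p_i)$. The other case is symmetric. Identity (9) follows from $\kappa(s,t)=st\sum_{\tau\ge\max\{s,t\}}\omega_\tau$. Its right hand side vanishes only if all the inner sums do, that is, only if $\nu=0$. $\square$

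### 5.1 Balanced prices

**Definition 5.3.** A vector $p\in B^I$ is *balanced* if every $t\in[m]$ is the price of exactly $g$ main products, and every auxiliary product has its price in $B_1$.

**Proposition 5.4.** *The polytope $Z_0=\operatorname{conv}\{R(p):p\text{ balanced}\}$ is a face of $Z$.*

*Proof.* Let $\Phi_0(p)$ count the main products priced outside $[m]$ and the auxiliary products priced outside $B_1$. Define
$$\Phi_1=2\sum_{i\in I_0}\sum_{j\in I_0\setminus\{i\}}\sum_{t=1}^{m-1}\frac{\varphi_t(i,j)}{t(t+1)}+2g\sum_{i\in I_0}\sum_{t=1}^m\kappa(p_i,t),$$
$$\Phi_2=\sum_{j\in I_1}\sum_{t=1}^{m-1}\Big(\sum_{i\in I_0}\varphi_t(i,j)-g(m-t)p_j\Big).$$

Suppose that $\Phi_0(p)=0$, and let $n_t$ be the number of main products with price $t$. By (8),
$$\Phi_1=\text{constant}-\sum_{s,t\in[m]}\kappa(s,t)(n_s-g)(n_t-g).$$
Among such vectors, the maximizers of $\Phi_1$ are exactly the balanced ones, by Lemma 5.2. Moreover, $\Phi_2=0$ on balanced vectors. Since $B^I$ is finite, we can choose $\eta>0$ small, and then $\Lambda$ large, so that the maximizers of
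$$\Phi=\Phi_1+\eta\Phi_2-\Lambda\Phi_0$$
over $B^I$ are exactly the balanced vectors.

For every customer of the second kind, the term $\varphi_t(i,j)$ has a positive coefficient in $\Phi$. Replace it by that customer's payment minus $p_i\mathbf 1[p_i\le t]$. All remaining terms depend on a single price. Lemma 5.1 therefore gives $\Phi(p)=\sum_kw_kR^k(p)+\text{constant}$, with $w_k>0$ for all $k$. The face of $Z$ that maximizes $\sum_kw_kz^k$ is $Z_0$. $\square$

We call a function of $p$ *linearisable* if it agrees, on balanced vectors, with an affine function of $R(p)$. Coefficients of either sign are now allowed. By Lemma 5.1, functions of one price are linearisable. So are the functions $\varphi_t(i,j)$ with $i\in I_0$ and, by (8), the functions $\kappa(p_i,p_j)$ with $i,j\in I_0$.

For $i\in I_0$, $j\in I_1$ and any function $h$, balanced vectors also satisfy
$$p_j\,h(p_i)=h(1)\,p_j+\sum_{t=1}^{m-1}\big(h(t+1)-h(t)\big)\varphi_t(i,j). \tag{10}$$
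Hence $p_jh(p_i)$ is linearisable too.

### 5.2 Recording the order in the auxiliary prices

Give the main products positive integer weights $c_i\le N^{2g}$ such that distinct $g$-element subsets of $I_0$ have distinct total weights. They can be chosen greedily. It suffices for each new weight to avoid all differences of two sums of at most $g$ earlier weights, and there are at most $N^{2g}$ such differences, one of which is zero.

For balanced $p$, define
$$a_t=\sum_{i\in I_0:\ p_i=t}c_i,\qquad e_t=\sum_{s\le t}s\,a_s=\sum_{i\in I_0}c_ip_i\mathbf 1[p_i\le t],\qquad e_0=0.$$
The number $a_t$ identifies the main products of price $t$. Each $e_t$ is an integer in $[0,Q)$. By (9),
$$\sum_{t=1}^m\omega_te_t^2=\sum_{i,j\in I_0}c_ic_j\,\kappa(p_i,p_j), \tag{11}$$
so this particular sum of squares is linearisable.

**Example 5.5.** Suppose that a number $\xi$ is to record $e_1$ and $e_2$ through the equation $\xi=e_1+Qe_2$. The penalty $(\xi-e_1-Qe_2)^2$ contains the product $e_1e_2$, which does not occur in (11). If a second number $\xi'$ is to record $e_1-Qe_2$, then this product cancels in the sum of the two penalties. The construction below applies this cancellation at every node of $U$. $\square$

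Let $H$ be the graph of Section 4. We assign to each auxiliary product $j$ a linear form $\alpha_j$ in $e_1,\dots,e_m$.

1. For $u\in U$, with neighbours $t_1,\dots,t_d$ listed with multiplicity, put $(\tau_1,\dots,\tau_{2d})=(t_1-1,t_1,\dots,t_d-1,t_d)$. For each $s\in\{\pm1\}^{2d}$, reserve a product $j(u,s)$ with
$$\alpha_{j(u,s)}=\sum_{h=1}^{2d}s_hQ^{h-1}e_{\tau_h}.$$
2. For each $t\in[m]$, reserve a product $j$ with $\alpha_j=e_t$.
3. For each remaining auxiliary product $j$, set $\alpha_j=0$.

Each $\alpha_j$ is an integer of absolute value less than $Q^{2d}$. As $p_j$ ranges over $B_1$, the number $\xi_j=L(p_j-\tfrac12)$ ranges over exactly these integers.

**Definition 5.6.** A balanced vector is *consistent* if $\xi_j=\alpha_j$ for all $j\in I_1$.

Every assignment of $g$ main products to each price in $[m]$ extends to a unique consistent vector.

**Proposition 5.7.** *The polytope $Z_1=\operatorname{conv}\{R(p):p\text{ consistent}\}$ is a face of $Z$.*

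*Proof.* For every $u\in U$, summing over all sign vectors cancels the cross terms:
$$\sum_s\alpha_{j(u,s)}^2=4^d\sum_{h=1}^{2d}Q^{2h-2}e_{\tau_h}^2 .$$
Consequently, there are coefficients $\lambda_j>0$ such that
$$\sum_{j\in I_1}\lambda_j\alpha_j^2=\sum_{t=1}^m\omega_te_t^2$$
identically. Indeed, give the products of item 1 a sufficiently small common coefficient, and let those of item 2 supply the rest of each $\omega_t$.

Now consider
$$\Psi=\sum_{j\in I_1}\lambda_j(\xi_j-\alpha_j)^2=\sum_j\lambda_j\xi_j^2-2\sum_j\lambda_j\xi_j\alpha_j+\sum_t\omega_te_t^2.$$
The first sum on the right consists of functions of one price. The second is linearisable by (10), because $\xi_j$ is affine in $p_j$ and $\alpha_j$ is a sum of functions of single main prices. The third is linearisable by (11).

Thus $\Psi\ge0$ defines a valid inequality for $Z_0$. Among the balanced vectors, it is tight exactly at the consistent ones. Hence $Z_1$ is a face of $Z_0$, and therefore of $Z$. $\square$

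**Proposition 5.8.** *For all sufficiently large $n$, we have $\operatorname{xc}(Z)\ge n^{(1-6\delta)n}$.*

*Proof.* Let $\Sigma$ be the set of total weights of the $g$-element subsets of $I_0$. Its size $q=\binom Ng$ lies between $m^g$ and $N^g$. Since $g$ is a constant with $g\ge8/\delta$, condition (3) holds for large $n$.

Let $X\subseteq\Sigma^m$ consist of the vectors $a(p)=(a_1,\dots,a_m)$ for consistent $p$. The vector $a(p)$ determines $p$, so $|X|=N!/(g!)^m$.

Fix $y\in Y$ and $u\in U$. For consistent $p$, the price of product $j(u,(1,\dots,1))$ determines $e_{\tau_1},\dots,e_{\tau_{2d}}$, which are the digits of its number $\xi_j$ in base $Q$. It therefore determines $a_t=(e_t-e_{t-1})/t$ for every neighbour $t$ of $u$. Thus, on consistent vectors, $\chi_u(y(a(p)))$ is a function of one price.

By (2) and Lemma 5.1, there is an affine function $\ell_y$ such that
$$\ell_y(R(p))=f(y(a(p)))\qquad\text{for all consistent }p.$$
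Since $f\ge0$, the function $\ell_y$ is nonnegative on $Z_1$. By (F1), (F3) and Propositions 4.4 and 5.7,
$$\operatorname{xc}(Z)+1\ \ge\ |X|\,q^{-4\delta m}\ \ge\ \frac{N!}{(g!)^m}\,N^{-4\delta N}.$$
The logarithm of the right hand side is $(1-4\delta)N\log N-O_\delta(N)$. The result follows from $N\ge n/(1+\delta)-g$ and $(1-4\delta)/(1+\delta)\ge1-5\delta$. $\square$

## 6 Lower bounds on the size of formulations

Let $\mathcal C(n,M)$ be the instance with $n$ products and one customer for each combination of a budget in $[M]$ and a ranked list of one or two products. It has $Mn^2$ customers. We can now state the main result.

**Theorem 6.1.** *For every $0<\varepsilon<1$ there is an integer $C$ such that, for all sufficiently large $n$, every linear formulation of the revenue polytope of $\mathcal C(n,n^C)$ has at least $(n!)^{1-\varepsilon}$ inequalities.*

*Proof.* Take $\delta=\varepsilon/6$ in Section 5 and multiply all budgets by $L$, which only rescales the revenue polytope. The budgets become integers not exceeding $mL\le n^C$, where $C=2d(2g+2)+1$. The resulting instance is obtained from $\mathcal C(n,n^C)$ by deleting customers. The theorem follows from Remark 2.2, (F1), Proposition 5.8 and $n^n\ge n!$. $\square$

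**Corollary 6.2.** *For $\varepsilon$, $C$ and $n$ as in Theorem 6.1, a mixed-binary formulation of the same polytope with $s$ inequalities and $\beta$ binary variables satisfies*
$$\beta+\log_2(s+1)\ge(1-\varepsilon)\log_2 n!.$$
*Consequently, any family of mixed-binary formulations of the RPP whose size is polynomial in $n+|K|$ uses at least $(1-o(1))\,n\log_2n$ binary variables in the worst case, even for lists of length at most two.*

*Proof.* Fixing the binary variables gives at most $2^\beta$ polytopes, each with a linear formulation of size at most $s$. The convex hull of their union is $Z$. By (F2), $\operatorname{xc}(Z)\le2^\beta(s+1)$, which gives the inequality. For a family of polynomial size, $\log_2(s+1)=O_\varepsilon(\log n)$ on $\mathcal C(n,n^C)$. As $\varepsilon$ is arbitrary, the second statement follows. $\square$

By Corollary 3.2, both the exponent in Theorem 6.1 and the leading constant in Corollary 6.2 are best possible.

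**Remark 6.3.** The factorial growth cannot be seen in the set packing subproblem of [3], defined by their constraints (4b)–(4e). A binary solution of that subproblem consists of a set $A_\infty$ of unpriced products, a chain $A_1\subseteq\dots\subseteq A_M=I\setminus A_\infty$ of affordable sets, and a choice of at most one product for each customer $k$. The choices allowed for $k$ depend only on $A_\infty$ and $A_{\sigma(k)}$.

These solutions are the paths in an acyclic network with one layer per budget and per customer, whose nodes are pairs of disjoint subsets of $I$. Each layer has $O(4^n)$ arcs, so unit flows give a linear formulation of the set packing polytope of size $O(4^n|K|)$. The passage from exponential to factorial size is therefore caused entirely by linearising the revenue.

## 7 Conclusion

We have determined how far exact formulations of the Rank Pricing Problem can be improved in terms of the number of products, when the customer multiplicities enter only the objective. The revenue inequalities of Calvete et al. lead to an exact description for each price ladder. In the worst case, no choice of variables and inequalities does substantially better than taking the union of these $n!$ descriptions. Likewise, a compact mixed-binary model needs asymptotically as many binary variables as it takes to write down a ladder.

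The bounds are asymptotic, and the constant $C$ grows quickly as $\varepsilon$ decreases. They do not bound the running time of branch-and-cut for one fixed objective, so they are consistent with the good computational results of [3].

Our construction uses many more budgets than products. With $M<n$ budgets, enumerating the price vectors gives a formulation of size $M^n$ times a polynomial, and it would be interesting to know whether this is also essentially optimal. The corresponding questions for semidefinite formulations and for general integer variables are also left open.
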